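# How many censoring indicators does the proportional hazard premium require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The excess-of-loss premium estimator of Soltane, Meraghni and Necir for randomly censored heavy-tailed losses uses the $k+1$ largest of $n$ observed amounts, but all $n$ censoring indicators. We determine how far this requirement can be lowered. Under their assumptions, the rate $\sqrt k$ can be kept if and only if the number $m$ of inspected indicators is at least of order $k\log^2(n/k)$. The lower bound allows all amounts to be known and the inspections to be chosen sequentially. Over a Hall-type class, and for budgets at which the inspection error dominates the sampling error, we also find the exact asymptotic minimax risk for any interval of high retention levels. Serving an interval rather than one level multiplies the risk by an explicit factor, which ranges from $1$ to about $\frac12\log\log m$.

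## 1. Introduction

Consider $n$ independent losses $X_i$ with continuous distribution function $F$, and independent censoring variables $Y_i$ with continuous distribution function $G$. A claim consists of an *amount* $Z_i=\min(X_i,Y_i)$ and an *indicator* $\delta_i=\mathbf 1\{X_i\le Y_i\}$. Suppose that $\overline F=1-F$ and $\overline G=1-G$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$. The tail $\overline H=\overline F\,\overline G$ of the amounts then has index $-1/\gamma$, where $1/\gamma=1/\gamma_1+1/\gamma_2$. The limiting share of uncensored large claims is $p=\gamma/\gamma_1\in(0,1)$.

For $\rho\ge1$ with $\rho\gamma_1<1$, the proportional hazard premium (Wang, 1996) of the layer above a retention $R$ is
$$\Pi(R)=\int_R^\infty \overline F(x)^{1/\rho}\,dx .$$
Write $Z_{(1)}>\dots>Z_{(n)}$ for the amounts in decreasing order, and $\delta_{(j)}$ for the indicator of rank $j$. Take $k=k_n$ and $R=R_n$ such that
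$$k\to\infty,\qquad k/n\to0,\qquad R/h\to1,\quad\text{where } h=H^{\leftarrow}(1-k/n). \tag{1.1}$$
Let $\widehat\gamma=k^{-1}\sum_{j\le k}\log(Z_{(j)}/Z_{(k+1)})$, $\widehat p=k^{-1}\sum_{j\le k}\delta_{(j)}$ and $\widehat\gamma_1=\widehat\gamma/\widehat p$. Soltane, Meraghni and Necir (2016) proposed the estimator
$$\widehat\Pi(R)=\frac{\rho R}{1/\widehat\gamma_1-\rho}\Big(\frac{R}{Z_{(k+1)}}\Big)^{-1/(\rho\widehat\gamma_1)}\prod_{j=k+1}^n\Big(1-\frac{\delta_{(j)}}{j}\Big)^{1/\rho} \tag{1.2}$$
and obtained the rate $\sqrt k$ for its relative error.

Without censoring, the Kaplan–Meier product in (1.2) equals $(k/n)^{1/\rho}$, so the reinsurer needs only $n$ and the largest claims. With censoring, the product involves the status of every smaller claim. Amounts can be read from a ledger, whereas deciding whether a payment is the whole loss may require opening the file. We ask how many files must be opened.

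An *audit with budget $m$* sees all the amounts and may use independent randomization. It selects at most $m$ claims, one after another, and learns their indicators. Each choice may depend on everything seen so far. A *procedure* is an audit followed by a positive estimator of the premium.

Work on censored extremes takes the indicators as given. See Einmahl, Fils-Villetard and Guillou (2008), Brahimi, Meraghni and Necir (2015), Bladt and Rodionov (2023), Bladt, Goegebeur and Guillou (2026) and, for premiums, Goegebeur, Guillou and Qin (2024). The lower bounds of Hall and Welsh (1984), Drees (2001) and Novak (2014) concern complete samples.

The closest work is on missing indicators (van der Laan and McKeague, 1998) and on two-phase or sequential sampling (Neyman, 1938; Tao, Zeng and Lin, 2020; Armstrong, 2022; Zrnic and Candès, 2024). It treats fixed parameters that are estimable at rate $\sqrt n$. Here the target moves into the tail and the inspected fraction tends to zero. We know of no earlier result on the number of indicators needed in this situation.

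Our tools are classical: sampling with unequal probabilities (Hansen and Hurwitz, 1943), the model of Koziol and Green (1976), the van Trees inequality (Gill and Levit, 1995), and duality for standardized design criteria (compare Dette, 1997).

The construction starts from an identity. Put
$$\delta(u)=\delta_{(\lceil ne^{-u}\rceil)},\qquad Q_n(t)=\int_0^t\delta(u)\,du,\qquad L=\log(n/k).$$
Rank $j\ge 2$ occupies a $u$-interval of length $-\log(1-1/j)$. Hence
$$\prod_{j=k+1}^n\Big(1-\frac{\delta_{(j)}}j\Big)=(k/n)^{Q_n(L)/L}. \tag{1.3}$$
The exponent is an average of indicators, so it can be sampled.

Let $m_0=\lceil m/L+\sqrt m\,\rceil$, and let $\widetilde p$ be the mean indicator of $m_0$ ranks drawn uniformly, with replacement, from $\{1,\dots,k\}$. Let $\overline b$ be the mean of $\delta(u)$ over $m-m_0$ independent uniform points of $[0,L]$. With $\widetilde\gamma_1=\widehat\gamma/\widetilde p$, define
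$$\Pi^*(R)=\frac{\rho R}{1/\widetilde\gamma_1-\rho}\Big(\frac{R}{Z_{(k+1)}}\Big)^{-1/(\rho\widetilde\gamma_1)}\Big(\frac kn\Big)^{\overline b/\rho}. \tag{1.4}$$
We set (1.2) or (1.4) equal to $1$ when its denominator is not positive.

Section 2 contains the results and Section 3 gives some numerical values. The proofs are in Section 4, and three lemmas that they use form the Appendix.

## 2. Main results

The first theorem measures the cost of replacing (1.2) by (1.4). It needs no second-order condition.

**Theorem 2.1.** *Let $\overline F$ and $\overline G$ be regularly varying, with $\rho\gamma_1<1$. Assume (1.1) and $m\to\infty$, and put $L=\log(n/k)$. Then the conditional law, given the complete sample, of*
$$\frac{\rho\sqrt m}{L}\log\frac{\Pi^*(R)}{\widehat\Pi(R)}$$
*converges weakly, in probability, to $\mathcal N(0,p(1-p))$. In particular, if $\sqrt k(\widehat\Pi(R)/\Pi(R)-1)\overset{\mathcal D}\to\mathcal N(\mu,v)$ and $m/(kL^2)\to c\in(0,\infty]$, then*
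$$\sqrt k\Big(\frac{\Pi^*(R)}{\Pi(R)}-1\Big)\overset{\mathcal D}\to\mathcal N\Big(\mu,\ v+\frac{p(1-p)}{\rho^2c}\Big).$$

No procedure avoids an error of this size, even at fixed distributions and with $H$ known. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.2.** *Fix a continuous $H$ whose tail is regularly varying with index $-1/\gamma$, where $\rho\gamma<1$. For $p\in(\rho\gamma,1)$, let $\mathbb P_p$ correspond to $\overline F=\overline H^{\,p}$ and $\overline G=\overline H^{\,1-p}$. Let $m\to\infty$, $R\to\infty$ and $L=-\log\overline H(R)$. For every sequence of procedures $\widetilde\Pi$ with budget $m$, for almost every $p$ and all $z>0$,*
$$\liminf_{n\to\infty}\ \mathbb P_p\Big(\frac{\rho\sqrt m}{L}\Big|\log\frac{\widetilde\Pi(R)}{\Pi(R)}\Big|\le z\sqrt{p(1-p)}\Big)\le2\Phi(z)-1. \tag{2.1}$$

Besides (1.1) and $\rho\gamma_1<1$, Soltane et al. assume that, for some $\tau_1\le0$ and some $A_1\to0$ of ultimately constant sign,
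$$\lim_{v\to\infty}\frac{\overline F(vx)/\overline F(v)-x^{-1/\gamma_1}}{A_1(v)}=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1},\qquad x>0. \tag{2.2}$$
They also assume the corresponding condition on $\overline G$, and that $\sqrt kA_1(h)$ has a finite limit. Call such a pair $(F,G)$ *admissible*. The variance printed in their theorem is negative for $p$ near $1$, so we do not use its constants, and we verify its rate in Lemma 5.3.

**Corollary 2.1.** *Let $H$ be as in Theorem 2.2 and satisfy the analogue of (2.2) with a function $A$. Assume (1.1) and that $\sqrt kA(h)$ has a finite limit. There are procedures with budget $m$ such that $\widetilde\Pi(R)/\Pi(R)=1+O_{\mathbb P}(k^{-1/2})$ for every admissible pair with $\overline F\,\overline G=\overline H$ if and only if*
$$\liminf_{n\to\infty}\frac{m}{k\log^2(n/k)}>0 .$$

An audit often has to serve many retentions, because the treaty is negotiated afterwards. We treat this problem over a fixed class of distributions.

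Fix $\beta,D>0$ and a compact rectangle $\Theta\subset(\rho,\infty)\times(0,\infty)$ with non-empty interior. Let $\mathcal C$ consist of the pairs
$$\overline F(x)=\exp\Big(-\int_1^x\frac{\alpha_1(v)}v\,dv\Big),\qquad \overline G(x)=\exp\Big(-\int_1^x\frac{\alpha_2(v)}v\,dv\Big),\qquad x\ge1,$$
where $(\alpha_1,\alpha_2)$ is measurable with values in $\Theta$ and, for some $\gamma_1,\gamma_2$,
$$|\alpha_j(x)-1/\gamma_j|\le D\,\overline H(x)^\beta,\qquad j=1,2. \tag{2.3}$$
Call $t(R)=-\log\overline H(R)$ the *level* of $R$, and set
$$\kappa=\lceil n^{2\beta/(1+2\beta)}\rceil,\qquad \ell=\log(n/\kappa),\qquad s_m=\frac{\log m}{2\beta}.$$
Here $\kappa$ is the number of extremes that balances bias and variance. The bound in (2.3) falls to the order $m^{-1/2}$ at level $s_m$.

For an interval of levels $L_0\le L_1\le\infty$, which may depend on $n$, define
$$\mathcal R_n=\inf\ \sup_{(F,G)\in\mathcal C}\ \sup_{R:\ L_0\le t(R)\le L_1}\ \frac{\rho^2m}{p(1-p)\,t(R)^2}\ \mathbf E\Big[\log^2\frac{\widetilde\Pi(R)}{\Pi(R)}\Big].$$
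The infimum is over procedures with budget $m$ in which one audit serves all $R$. With $\chi=(L_1-L_0)/(L_1+L_0)$, put
$$K(s)=\begin{cases}1+\dfrac12\log\dfrac{L_1\wedge s}{L_0}+\dfrac{(L_1-s)_+}{L_1+s},& s\ge L_0,\\[3mm] 1+\dfrac{s\chi^2}{(1+\chi)L_0-s},& 0<s<L_0,\end{cases}$$
taking limits when $L_1=\infty$.

**Theorem 2.3.** *Assume that $m\to\infty$, $L_0\to\infty$ and*
$$\sup_{L_0\le L\le L_1}\frac{m\,\{1+(L-\ell)_+\}^2}{\kappa L^2}\to0. \tag{2.4}$$
*Then*
$$\mathcal R_n\sim K(s_m).$$
*This risk is asymptotically attained by audits whose ranks are all drawn in advance.*

*If also $\limsup L_1/s_m\le1$, the same equivalence holds when $\mathcal C$ is reduced to the pairs with a given $(1/\gamma_1,1/\gamma_2)$ in the interior of $\Theta$ and with $\overline H(x)=x^{-1/\gamma}$.*

Condition (2.4) makes the sampling error negligible beside the audit error. Two cases are of particular interest.

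*One retention.* Let $L_0=L_1=L=\log(n/k)$. Then (2.4) holds if $k=O(\kappa)$ and $m=o(kL^2)$, and also if $k=o(\kappa)$ and $m=O(kL^2)$. Here $K=1$, so the variance $p(1-p)L^2/(\rho^2m)$ of Theorem 2.1 is the exact minimax risk. When $k\asymp\kappa$ and $m\ge k$, knowing $H$ and both tail indices does not reduce it.

*Many retentions.* If $m=o(\kappa)$, then (2.4) holds for every interval, including levels beyond the range of the sample. Serving all levels above $s_m$ doubles the risk. Serving all levels above $L_0$, where $L_0\to\infty$ and $\log L_0=o(\log\log m)$, gives
$$\mathcal R_n\sim\tfrac12\log\log m .$$

The procedure of Theorem 2.3, unlike (1.4), uses $\beta$ and $\Theta$. We do not determine the minimax constant when the sampling and audit errors are of the same order.

Finally, neither of the two obvious audits can replace those above.

**Proposition 2.1.** *Let $m\to\infty$ with $m\le n$.*

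*(i) Suppose that the $m=o(n)$ largest claims are audited and $R\to\infty$. For $H$ and $p$ as in Theorem 2.2, there are two pairs $(F,G)$, with tails ultimately proportional to $\overline H^{\,p}$ and $\overline H^{\,1-p}$, such that no estimator satisfies $\widetilde\Pi(R)/\Pi(R)\overset{\mathbb P}\to1$ under both.*

*(ii) Suppose that a simple random sample of $m$ claims is audited, and let $L\ge\ell$. For large $n$ and every estimator, there is a pair in $\mathcal C$ under which, at the retention of level $L$,*
$$\mathbb P\big(|\log(\widetilde\Pi(R)/\Pi(R))|\ge c\,m^{-\beta/(1+2\beta)}\big)\ge1/4 .$$
*Here $c>0$ depends only on $\mathcal C$ and $\rho$. A uniform rate $\sqrt\kappa$ therefore requires $m\asymp n$ with this audit.*

## 3. Numerical illustration

The following values are computed from the asymptotic formulas and are not simulation results. For $k=100$, the table gives the budget $m=p(1-p)kL^2$ at which the audit variance in Theorem 2.1 equals $1/(\rho^2k)$.

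| $n$ | $p=0.4$ or $0.6$ | $p=0.8$ |
|---|---|---|
| $10^4$ | 509 | 339 |
| $10^5$ | 1145 | 763 |
| $10^6$ | 2036 | 1357 |

For the intervals $[s_m,2s_m]$, $[s_m/2,s_m]$ and $[s_m/10,\infty)$, the factor $K(s_m)$ equals $1.33$, $1.35$ and $3.15$ respectively.

## 4. Proofs

We first describe the sample on the scale of levels. The variable $t(Z)$ is standard exponential. Put
$$q(u)=\mathbb P(\delta=1\mid t(Z)=u),\qquad Q(t)=\int_0^tq(u)\,du,\qquad \Lambda=-\log\overline F .$$
Since $\mathbb P(Z\in dx,\delta=1)=\overline H(x)\,d\Lambda(x)$, we have
$$\Lambda(x)=Q(t(x)). \tag{4.1}$$
Conversely, $H$ and any measurable $q$ bounded away from $0$ and $1$ determine a pair $(F,G)$ through (4.1) and $\overline G=\overline H/\overline F$.

Let $T_j=t(Z_{(j)})$ and $T_{n+1}=0$. By Rényi's representation, the variables $E_j=j(T_j-T_{j+1})$ are independent standard exponentials. Given the amounts, the $\delta_{(j)}$ are independent Bernoulli variables with means $q(T_j)$. In the class $\mathcal C$ we have $q(t(x))=\alpha_1(x)/(\alpha_1(x)+\alpha_2(x))$, so that
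$$|q(u)-p|\le Ce^{-\beta u}. \tag{4.2}$$
Throughout, $C$ denotes constants and $\|\cdot\|_r$ is the $L^r(\mathbb P)$ norm. In lower bounds we assume, without loss, that no claim is audited twice.

### 4.1. Proof of Theorem 2.1

Under regular variation and (1.1), we have $\widehat\gamma\to\gamma$, $\widehat p\to p$ and $Z_{(k+1)}/h\to1$ in probability (de Haan and Ferreira, 2006, Theorem 3.2.2; Brahimi et al., 2015, Theorem 2.1 and its proof). Also,
$$\widetilde p-\widehat p=O_{\mathbb P}(m_0^{-1/2}),$$
which tends to zero and is $O_{\mathbb P}(\sqrt{L/m})$. By (1.3) and the mean value theorem,
$$\log\frac{\Pi^*(R)}{\widehat\Pi(R)}=-\frac L\rho(\overline b-\pi_n)+o_{\mathbb P}\Big(\frac L{\sqrt m}\Big),\qquad \pi_n=\frac{Q_n(L)}L .$$
Lemma 5.2(i) and (4.1) give
$$\pi_n=\frac{\log\overline F(h)}{\log\overline H(h)}+o_{\mathbb P}(1)\overset{\mathbb P}\to p .$$
Given the sample, $(m-m_0)\overline b$ is binomial with success probability $\pi_n$, and $m_0=o(m)$. The Berry–Esseen inequality proves the first assertion. The conditional limit is non-random, so the audit error is asymptotically independent of $\sqrt k(\widehat\Pi/\Pi-1)$. This proves the second assertion. $\square$

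### 4.2. Proofs of Theorem 2.2 and Corollary 2.1

Under $\mathbb P_p$ we have $q\equiv p$. Whatever the audit, its successive answers are therefore independent Bernoulli($p$) variables. They are independent of the amounts and of the randomization, whose laws do not involve $p$. By appending unused variables, we may suppose that there are exactly $m$ answers.

Fix $z$ and let $g_n(p)$ be the probability in (2.1). Let $B\subset(\rho\gamma,1)$ be a compact interval, and let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\sqrt{p(1-p)}$ on $B$. From $\Pi(R)=\int_R^\infty e^{-pt(x)/\rho}dx$ we get
$$\partial_p\log\Pi(R)\le-L/\rho .$$
For a given value of the estimate, the $p\in B$ for which the event in (2.1) occurs thus lie in an interval of length $2z\sigma_+/\sqrt m$. Summing over the possible answers and integrating in $p$ gives
$$\int_Bg_n(p)\,dp\le\frac1{m+1}\sum_{i=0}^m\ \sup_I\mathbb P(W_i\in B\cap I),$$
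where $W_i$ has the Beta$(i+1,m-i+1)$ law and $I$ ranges over intervals of that length.

If $i/m\to u\in(0,1)$, then $W_i\to u$ in probability and $\sqrt m(W_i-\mathbf EW_i)\overset{\mathcal D}\to\mathcal N(0,u(1-u))$. Hence
$$\limsup_n\int_Bg_n\le|B|\,\{2\Phi(z\sigma_+/\sigma_-)-1\}.$$
Cutting $B$ into short intervals removes the ratio $\sigma_+/\sigma_-$. Since $0\le g_n\le1$, approximation by finite unions of intervals extends the bound to all Borel sets $B\subset(\rho\gamma,1)$. Fatou's lemma now gives (2.1) for almost every $p$. Rational values of $z$ and monotonicity complete the proof of the theorem.

In the corollary, sufficiency follows from Theorem 2.1 and Lemma 5.3. For necessity, note that the pairs of Theorem 2.2 are admissible, with $A_1=A/p$, and that $t(R)=\log(n/k)+o(1)$. Suppose that $m=o(kL^2)$ along a subsequence. Replacing $m$ by $\max(m,k)$, we may assume that $m\to\infty$. An error $O_{\mathbb P}(k^{-1/2})$ would then be $o_{\mathbb P}(L/\sqrt m)$ along this subsequence for every $p$. This contradicts Theorem 2.2 applied along the subsequence. $\square$

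### 4.3. Proof of Theorem 2.3: the lower bound

We may suppose that $L_1<\infty$. Indeed, shortening the interval cannot increase $\mathcal R_n$, and $K$ is continuous at $L_1=\infty$.

*A submodel.* Choose an interior point $(\theta p_0,\theta(1-p_0))$ of $\Theta$ and fix $\overline H(x)=x^{-\theta}$. Put
$$J=\lfloor s_m-\sqrt{s_m}\rfloor,\qquad w=\frac{De^{-\beta J}}{2\theta}.$$
Divide the levels into cells $I_i=[i-1,i)$, $1\le i\le J$, and $I_\infty=[J,\infty)$. Let $q$ take a value $q_i\in[p_0-w,p_0+w]$ on each $I_i$. Then $\alpha_1=\theta q\circ t$, $\alpha_2=\theta-\alpha_1$ and $p=q_\infty$. The left side of (2.3) is at most $De^{-\beta J}$ below level $J$ and vanishes above it. As $w\to0$, all these pairs belong to $\mathcal C$ for large $n$.

Give the $q_i$ independent priors with density $w^{-1}\cos^2\{\pi(q_i-p_0)/(2w)\}$. Each prior has Fisher information $\pi^2/w^2$.

*The information in an audit.* Apart from factors free of the parameters, the likelihood is the product of the Bernoulli probabilities of the answers $b_1,b_2,\dots$. The score for $q_i$ is
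$$\sum_r\mathbf 1\{\text{the $r$th audited claim has level in }I_i\}\,\frac{b_r-q_i}{q_i(1-q_i)}.$$
These are martingale sums with predictable indicators of disjoint events, so different scores are orthogonal. Let $N_i$ be the number of audited claims in $I_i$. The information matrix of the joint law of parameters and observations is then diagonal, with entries
$$\mathcal I_i=\mathbf E\frac{N_i}{q_i(1-q_i)}+\frac{\pi^2}{w^2},$$
where expectations now include the prior. Since $(J+1)/w^2\le Cm\,s_me^{-2\beta\sqrt{s_m}}=o(m)$,
$$\sum_i\mathcal I_i\le\frac{(1+o(1))\,m}{p_0(1-p_0)}. \tag{4.3}$$

*One level.* Let $t(R)=L$ and $\psi=\log\Pi(R)$. By (4.1),
$$-\rho\,\frac{\partial\psi}{\partial q_i}=\frac1{\Pi(R)}\int_R^\infty|I_i\cap[0,t(x)]|\ \overline F(x)^{1/\rho}dx\ \ge\ |I_i\cap[0,L]| .$$
Let $\widetilde\psi$ be an estimator of finite risk. Integration by parts shows that the inner product of $\widetilde\psi-\psi$ with the $i$th joint score is $\mathbf E\,\partial\psi/\partial q_i$. Bessel's inequality gives the van Trees bound
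$$\rho^2\,\mathbf E(\widetilde\psi-\psi)^2\ge\sum_{1\le i\le L\wedge J}\frac1{\mathcal I_i}+\frac{(L-J)_+^2}{\mathcal I_\infty}. \tag{4.4}$$

*All levels.* Let $B$ be the maximal normalized risk of the procedure. For $L\in[L_0,L_1]$, the left side of (4.4) is at most $(1+o(1))Bp_0(1-p_0)L^2/m$. The numbers $\mathcal I_i$ do not depend on $L$, because one audit serves all levels.

Take $\nu,\nu_\infty,\varpi$ from Lemma 5.1 with $s=J$, and integrate (4.4) against $\varpi$. With the Cauchy–Schwarz inequality this yields
$$(1+o(1))\frac{Bp_0(1-p_0)}m\,K(J)\ \ge\ \sum_{i=1}^J\frac{\nu(i)^2}{\mathcal I_i}+\frac{\nu_\infty^2}{\mathcal I_\infty}\ \ge\ \frac{\big(\sum_{i=1}^J\nu(i)+\nu_\infty\big)^2}{\sum_i\mathcal I_i}.$$
As $\nu$ is non-increasing, the bracket is at least $K(J)-\nu(0)\ge K(J)-2/L_0$. Therefore (4.3) gives $B\ge(1-o(1))K(J)$, uniformly over procedures. Finally, $K(J)\sim K(s_m)$ by Lemma 5.1(iv).

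If $\limsup L_1/s_m\le1$, then $\nu_\infty\to0$ by Lemma 5.1(ii). We may then fix $q_\infty=p_0$ and omit its term throughout. This proves the same bound with $H$, $\gamma_1$ and $\gamma_2$ given. $\square$

### 4.4. Proof of Theorem 2.3: the upper bound

Fix $\varepsilon\in(0,1)$. Constants may depend on $\varepsilon$, and all estimates are uniform over $\mathcal C$ and over $L=t(R)\in[L_0,L_1]$. We compute $\widehat p$ and $\widehat\gamma$ with $k=\kappa$.

Put $s=s_m\wedge\ell$. Since $L/\{1+(L-\ell)_+\}\le\ell$ when $\ell\ge1$, condition (2.4) implies $m=o(\kappa\ell^2)$. Hence $s_m\le\ell+O(\log\ell)$. It follows that $s\sim s_m$ and $K(s)\sim K(s_m)$.

*Step 1: an approximation from the complete sample.* Let $\widehat\theta$ be $1/\widehat\gamma$ truncated to the interval $\{a+a':(a,a')\in\Theta\}$, and let $H_n$ be the empirical distribution function of the amounts. Estimate the level of $x$ by
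$$t_n(x)=\begin{cases}-\log\overline H_n(x),&x\le Z_{(\kappa+1)},\\ \ell+\widehat\theta\log(x/Z_{(\kappa+1)}),&x>Z_{(\kappa+1)}.\end{cases} \tag{4.5}$$
This uses no indicator. The function
$$Q^\circ(t)=Q_n(t\wedge s)+\widehat p\,(t-s)_+$$
is $1$-Lipschitz. By (4.2) and Lemma 5.2,
$$\|Q^\circ(t)-Q(t)\|_2\le C\kappa^{-1/2}\{1+(t-s)_+\}+Ce^{-\beta s}.$$
We have $e^{-\beta\ell}\asymp\kappa^{-1/2}$ and $e^{-\beta s_m}=m^{-1/2}$. In particular, $\kappa^{-1/2}(\ell-s)\le Cm^{-1/2}$. Using Lemma 5.2(ii) for $t_n$, we obtain
$$\|Q^\circ(t_n(x))-\Lambda(x)\|_2\le C\kappa^{-1/2}\{1+(t(x)-\ell)_+\}+Cm^{-1/2}.$$
For $y\ge0$ we have $0\le t(Re^y)-L\le Cy$. Thus (2.4) and $L_0\to\infty$ give
$$\|Q^\circ(t_n(Re^y))-\Lambda(Re^y)\|_2\le o(L/\sqrt m)\,(1+y). \tag{4.6}$$

*Step 2: the audit.* Take $\nu,\nu_\infty$ from Lemma 5.1, and set
$$\nu_1(u)=\nu(u)+\varepsilon L_1u^{-2}\mathbf 1\{u>L_1\}\quad(0\le u\le s),\qquad N=\frac m{K(s)+3\varepsilon}.$$
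The added term is absent if $L_1=\infty$. Lemma 5.1(iv) shows that $N\to\infty$. For large $n$, the numbers
$$m_0=\lceil N(\nu_\infty+\varepsilon)\rceil,\qquad m_1=\Big\lceil N\int_0^s\nu_1\Big\rceil$$
therefore have sum at most $m$.

Let $\widetilde p$ be the mean indicator of $m_0$ independent uniform ranks in $\{1,\dots,\kappa\}$. Independently, draw $u_1,\dots,u_{m_1}$ from the density $f=\nu_1/\int_0^s\nu_1$ and inspect each $\delta(u_i)$. Define
$$\widetilde Q(t)=\widetilde p\,t+\sum_{i=1}^{m_1}\frac{\delta(u_i)-\widetilde p}{m_1f(u_i)}\,\mathbf 1\{u_i\le t\},\qquad\widetilde\Lambda(x)=\widetilde Q(t_n(x)).$$
Write $\xi=\widetilde Q-Q^\circ=\xi_1+\xi_2$, where $\xi_2(t)=(\widetilde p-\widehat p)(t-s)_+$. Given the sample and $\widetilde p$, the process $\xi_1$ is centered. Hence $\xi_1$ and $\xi_2$ are orthogonal.

*Step 3: the error at level $L$.* Since $m_1f\ge N\nu_1$,
$$N\,\mathbf E\xi_1(L)^2\le\int_0^{L\wedge s}\frac{\mathbf E(\delta(u)-\widetilde p)^2}{\nu(u)}\,du .$$
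For $\delta\in\{0,1\}$,
$$(\delta-\widetilde p)^2\le p(1-p)+(1-2p)(\delta-p)+2|\widetilde p-p|,$$
and $\mathbf E|\widetilde p-p|\to0$.

By (4.2) and Lemma 5.2(i), the primitive $\mathbf EQ_n(u)-pu$ of $\mathbf E\delta(u)-p$ is bounded on $[0,s]$. On $[0,L\wedge s]$, the function $1/\nu$ is non-decreasing and at most $2L$. By the second mean value theorem, the middle term therefore contributes $O(L)$.

Moreover,
$$\mathbf E\xi_2(L)^2=(L-s)_+^2\,\frac{\mathbf E[\widehat p(1-\widehat p)]}{m_0}.$$
Adding the two bounds and applying Lemma 5.1(i), we get
$$\mathbf E\xi(L)^2\le\{p(1-p)+o(1)\}\,L^2/N. \tag{4.7}$$

*Step 4: neighbouring levels.* Lemma 5.1(ii) and the definition of $\nu_1$ give $1/\nu_1(u)\le CL\{1+(u/L-1)^2\}$ on $[0,s]$. Also, $m_0\ge\varepsilon N$. If $t'\ge0$ is a function of the sample and $d=|t'/L-1|$, the same variance calculation gives
$$\mathbf E\big[(\xi(t')-\xi(L))^2\mid\text{sample}\big]\le\frac1N\Big|\int_{L\wedge s}^{t'\wedge s}\frac{du}{\nu_1(u)}\Big|+\frac{(t'-L)^2}{\varepsilon N}\le\frac{CL^2}N(d+d^3).$$
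For $t'=t_n(Re^y)$, Lemma 5.2(ii) gives $\|d\|_3\le C(L^{-1}+\kappa^{-1/2})(1+y)$. Together with (4.6) and $N\le m$, this proves
$$\|\widetilde\Lambda(Re^y)-\Lambda(Re^y)-\xi(L)\|_2\le o(L/\sqrt N)\,(1+y)^{3/2},\qquad y\ge0. \tag{4.8}$$

*Step 5: the premium.* Let $[a_-,a_+]$ be the first side of $\Theta$, so that $a_->\rho$. We have
$$\log\Pi(R)=\log R-\frac{\Lambda(R)}\rho+\log\int_0^\infty e^{\,y-\Delta(y)/\rho}\,dy,$$
where $\Delta(y)=\Lambda(Re^y)-\Lambda(R)\in[a_-y,a_+y]$.

Define $\widetilde\Pi(R)$ by the same formula, with $\widetilde\Lambda(R)$ in place of $\Lambda(R)$. In place of $\Delta(y)$ use $\widetilde\Delta(y)$, the truncation of $\widetilde\Lambda(Re^y)-\widetilde\Lambda(R)$ to $[a_-y,a_+y]$.

Both integrals are bounded away from zero. Their logarithms therefore differ by at most
$$C\int_0^\infty e^{-(a_-/\rho-1)y}\,|\widetilde\Delta(y)-\Delta(y)|\,dy .$$
Truncation does not increase the error, and $\xi(L)$ cancels in the increments. By (4.8) and Minkowski's inequality,
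$$\Big\|\log\frac{\widetilde\Pi(R)}{\Pi(R)}+\frac{\xi(L)}\rho\Big\|_2=o(L/\sqrt N).$$
Now (4.7) gives $\mathcal R_n\le(1+o(1))(K(s)+3\varepsilon)$. Since $K\ge1$, letting $\varepsilon$ tend to zero slowly enough finishes the proof. $\square$

### 4.5. Proof of Proposition 2.1

(i) Keep $H$ fixed, and compare $q\equiv p$ with $q=p+\varepsilon\mathbf 1_{[0,1]}$, where $0<\varepsilon<1-p$. Above level $1$, the two premiums have the constant ratio $e^{-\varepsilon/\rho}$. The two sets of observations can be coupled so as to coincide when $T_m>1$. This event has probability tending to one, because $m=o(n)$.

(ii) Take $H$ and $p_0$ as in Section 4.3, and put $u=\log m/(1+2\beta)$. Compare $q\equiv p_0$ with
$$q=p_0+\varepsilon e^{-\beta u}\mathbf 1_{[u-2,u-1]}.$$
For small $\varepsilon$, both pairs lie in $\mathcal C$. The Kullback–Leibler divergence between the laws of the observations is at most $Cme^{-u}\varepsilon^2e^{-2\beta u}=C\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $\varepsilon$.

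Since $u-1\le\ell\le L$, the logarithms of the premiums differ by $\varepsilon m^{-\beta/(1+2\beta)}/\rho$. Under one of the two laws, any estimator thus errs by at least half this amount with probability at least $1/4$. $\square$

## 5. Appendix

The first lemma solves the allocation problem behind Theorem 2.3. The measure $\varpi$ certifies that the allocation is optimal. We use the convention $0/0=0$.

**Lemma 5.1.** *For $s>0$ there are a non-increasing function $\nu\ge0$ on $[0,s]$ and a number $\nu_\infty\ge0$ with the following properties.*

*(i) $\int_0^s\nu+\nu_\infty=K(s)$ and, for finite $L\in[L_0,L_1]$,*
$$V(L):=\int_0^{L\wedge s}\frac{du}{\nu(u)}+\frac{(L-s)_+^2}{\nu_\infty}\le L^2 .$$

*(ii) $\nu(0)\le2/L_0$, $\ \nu_\infty\le2(1-s/L_1)_+$, and $1/\nu(u)\le2\max(u,L_0)$ for $u\le L_1\wedge s$.*

*(iii) If $L_1<\infty$, there is a finite measure $\varpi$ on $[L_0,L_1]$ such that*
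$$\varpi[u,\infty)=\nu(u)^2\ \ (0\le u\le s),\qquad\int(L-s)_+^2\,d\varpi=\nu_\infty^2,\qquad\int L^2\,d\varpi=K(s).$$

*(iv) $1\le K(s)\le2+\frac12\{\log(s/L_0)\}_+$, and $|K(s)-K(s')|\le2|\log(s/s')|$ for all $s'>0$.*

*Proof.* Suppose first that $s\ge L_0$. Let $\nu(u)$ equal $1/L_0$ on $[0,L_0]$, $1/(2u)$ on $(L_0,L_1\wedge s]$, and zero elsewhere. Let $\nu_\infty=(L_1-s)_+/(L_1+s)$. The total mass is $K(s)$, and (ii) is immediate.

On $[L_0,L_1\wedge s]$ we have $V(L)=L^2$. For $s<L\le L_1$,
$$V(L)=s^2+(L-s)^2\,\frac{L_1+s}{L_1-s}\le s^2+(L-s)(L+s)=L^2,$$
with equality at $L_1$.

If $L_1\le s$, let $\varpi$ be the measure with tail function $\nu^2$, extended by zero beyond $s$. If $s<L_1<\infty$, put an atom $(L_1+s)^{-2}$ at $L_1$, and add the measure on $[L_0,s]$ with tail function $\nu^2-(L_1+s)^{-2}$. This function is non-negative because $\nu(s)\ge1/(2s)$. The first two identities in (iii) follow.

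Suppose next that $s<L_0$. Let $M=(1+\chi)L_0$, which is the harmonic mean of $L_0$ and $L_1$. Put
$$\nu\equiv K(s)/M,\qquad\nu_\infty=(M-s)\,\nu .$$
The total mass is $K(s)$, and direct calculation gives
$$\frac{K(s)V(L)}{L^2}=1+\frac s{M-s}\Big(1-\frac ML\Big)^2 .$$
On $[L_0,L_1]$ we have $|1-M/L|\le\chi$, with equality at both ends. This proves (i). Part (ii) follows from $1\le K(s)\le1+\chi\le2$ and $L_0\le M\le\min(2L_0,L_1)$.

The number $(M-s)^2$ lies between $(L_0-s)^2$ and $(L_1-s)^2$. We can therefore divide the mass $\nu^2$ between $L_0$ and $L_1$ so that the first two identities in (iii) hold.

In both cases $\varpi$ is carried by the set where $V(L)=L^2$. Fubini's theorem then gives
$$\int L^2\,d\varpi=\int V\,d\varpi=\int_0^s\nu+\nu_\infty=K(s).$$

It remains to prove the Lipschitz bound in (iv), the other bounds being clear from the above. The function $K$ is continuous. For $s<L_0$,
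$$sK'(s)=\frac{sM\chi^2}{(M-s)^2}\in[0,2].$$
For $L_0<s<L_1$, we have $sK'(s)=\frac12-2sL_1/(L_1+s)^2\in[0,\frac12]$. For $s>L_1$, $K$ is constant. $\square$

The next lemma controls the error that remains when every indicator is known.

**Lemma 5.2.** *(i) Let $F$ and $G$ be continuous with unbounded supports, and let $2\le k<n$. Put $\Xi_k=\max_{k\le i\le n}|T_{i+1}-\log(n/i)|$. For $r\ge2$ and $0\le t\le\log(n/k)$,*
$$\|\Xi_k\|_r\le C_rk^{-1/2},\qquad\|Q_n(t)-Q(t)\|_2\le Ck^{-1/2}.$$

*(ii) Take $k=\kappa$ and $t_n$ as in (4.5). Uniformly over $\mathcal C$ and $x\ge1$,*
$$\|\widehat p-p\|_2\le C\kappa^{-1/2},\qquad\|t_n(x)-t(x)\|_3\le C\kappa^{-1/2}\{1+(t(x)-\ell)_+\}.$$

*Proof.* (i) We have $T_{i+1}=\sum_{j>i}E_j/j$ and $|\sum_{j=i+1}^n1/j-\log(n/i)|\le1/i$. The inequalities of Doob and Rosenthal give the first bound. Next, put
$$d_j=\frac{\delta_{(j)}}j-\int_{T_{j+1}}^{T_j}q(u)\,du. \tag{5.1}$$
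Given the claims of rank greater than $j$, both terms have mean $\int_0^\infty q(T_{j+1}+u)e^{-ju}du$. Thus the $d_j$ are martingale differences as $j$ decreases, and $\mathbf Ed_j^2\le3/j^2$. With $i=\lceil ne^{-t}\rceil\ge k$,
$$|Q_n(t)-Q(t)|\le\Big|\sum_{j>i}d_j\Big|+\Xi_k+\frac Ck ,$$
which proves the second bound.

(ii) Put $\eta=e^{-\beta T_{\kappa+1}}$. Since $e^{-T_{\kappa+1}}$ has the Beta$(\kappa+1,n-\kappa)$ law,
$$\|\eta\|_r\le C_r(\kappa/n)^\beta\le C_r'\kappa^{-1/2}.$$
Given the amounts, $\widehat p$ has variance at most $1/\kappa$ and, by (4.2), mean within $C\eta$ of $p$. This gives the bound on $\widehat p$.

For $x>Z_{(\kappa+1)}$, condition (2.3) and the compactness of $\Theta$ give
$$\log(x/Z_{(\kappa+1)})=(\gamma+O(\eta))\,(t(x)-T_{\kappa+1}).$$
Hence $\widehat\gamma=(\gamma+O(\eta))\,\kappa^{-1}\sum_{j\le\kappa}E_j$. The truncated reciprocal is a Lipschitz function, so $\|\widehat\theta-1/\gamma\|_6\le C\kappa^{-1/2}$.

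For $x<Z_{(\kappa+1)}$ and $i=n\overline H_n(x)$, we have $i>\kappa$ and $T_{i+1}\le t(x)\le T_i$. Consequently, for every $x\ge1$,
$$|t_n(x)-t(x)|\le\Xi_\kappa+\frac C\kappa+C\big(|\widehat\theta-1/\gamma|+\eta\big)\big\{(t(x)-\ell)_++\Xi_\kappa\big\}.$$
Hölder's inequality completes the proof. $\square$

The last lemma is the rate found by Soltane et al. (2016). We include a direct proof.

**Lemma 5.3.** *For every admissible pair, $\widehat\Pi(R)/\Pi(R)=1+O_{\mathbb P}(k^{-1/2})$.*

*Proof.* Let $g(x)=\Lambda(x)-\gamma_1^{-1}\log x$, and fix a small $\varepsilon>0$. By (2.2), $g$ is of extended regular variation and $|A_1|$ is regularly varying. The uniform inequalities in de Haan and Ferreira (2006, Theorem B.2.18 and Proposition B.1.9) give, for large $v$ and all $x\ge1/2$,
$$|g(vx)-g(v)|\le C|A_1(v)|\,x^\varepsilon,\qquad e^{|g(vx)-g(v)|}\le Cx^\varepsilon .$$
Integrating, we find
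$$\Pi(R)=\frac{\rho R}{1/\gamma_1-\rho}\,e^{-\Lambda(R)/\rho}\,\{1+O(k^{-1/2})\}.$$
Summation by parts in (5.1) gives
$$\widehat p-\frac{\widehat\gamma}{\gamma_1}=\frac1k\sum_{j\le k}jd_j+\frac1k\sum_{j\le k}\{g(Z_{(j)})-g(Z_{(k+1)})\}=O_{\mathbb P}(k^{-1/2}).$$
Here we used $k^{-1}\sum_{j\le k}(Z_{(j)}/Z_{(k+1)})^\varepsilon=O_{\mathbb P}(1)$, which follows from Karamata's theorem on conditioning on $Z_{(k+1)}$. Thus $\widehat\gamma_1-\gamma_1=O_{\mathbb P}(k^{-1/2})$.

Finally, Lemma 5.2(i) and the bound on $g$ give
$$Q_n(\log(n/k))=\Lambda(Z_{(k+1)})+O_{\mathbb P}(k^{-1/2})=\Lambda(R)-\gamma_1^{-1}\log(R/Z_{(k+1)})+O_{\mathbb P}(k^{-1/2}).$$
Substituting these estimates in (1.2) and (1.3) proves the lemma. $\square$
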